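# When Can a Model Smaller Than Its Corpus Connect Separated Knowledge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin and Wang (2025) found that Transformers trained on short fragments of a causal chain can reason along the whole chain, and that this ability appears abruptly as the fragments grow. We determine the limit of this ability for every learner that reads its corpus online and keeps $S$ bits, whatever its architecture, optimizer or test-time computation. We study a variant of their task in which values are long random strings and genuine fragments are mixed with look-alike noise.

Suppose that the questions are announced in advance, and that the model has room for all the knowledge but is much smaller than the noise. For every causal structure, the optimal accuracy then equals, up to a vanishing error, the probability that overlapping fragments lead from question to answer *in the order in which they are read*. A purpose-built hard-attention layer trained by SGD attains this value. For a long chain and a shuffled corpus, accuracy jumps from 0 to 1 at $\lambda=2/R$. Here $\lambda$ is the ratio of fragment length to chain length, and $R$ is the mean number of times a value is mentioned. For chains with unannounced questions, we determine the optimal scaling law up to a factor in model size that is polynomial in the chain length, the value length and $R$.

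## 1 Introduction

A model that reads $B=f(A)$ in one document and $C=g(B)$ in another has the material to compute $g(f(A))$. Yin and Wang (2025) test whether Transformers do so with the task "Fragmented at Training, Chained at Testing" (FTCT). Their experiments show a phase transition in the *relative knowledge ratio*, the length of a training fragment divided by the length of a testing chain. Their theory constructs a Transformer that nearly minimizes the few-shot training loss and answers correctly at test time.

An existence theorem leaves open whether training can reach such a model. The gap matters for large language models, which cannot store their corpora. They must decide what to keep from a document before they know what it will connect to. We therefore ask three questions: 1) Which separated facts can such a model connect? 2) Is there a provable phase transition in the relative knowledge ratio? 3) How does compositional accuracy scale with model size?

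We use a version of FTCT whose relations are random tables, so that each fact has to be learned from the corpus. The corpus also contains many noise sentences, each of which looks like a genuine fragment. The only restriction on the learner is that it carries at most $S$ bits from one sentence to the next. This covers a finite-precision Transformer of any depth, together with its optimizer state.

The main obstacle is that a network need not store individual facts. It can hold faint traces of many sentences in superposition and combine them when a value recurs. Our central result, Theorem 5.3, shows that this gives little advantage. Every online learner is bounded in terms of a simple program, which retains a few sentences at random and otherwise keeps only sentences that touch what it already knows.

Within this model, the answers are as follows.

1. Suppose the questions are announced, and the model can hold the knowledge but is much smaller than the noise. Then the connectable facts are those linked to the question by overlapping fragments in reading order (Theorem 4.1).
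2. In the same regime, a long chain learned from a shuffled corpus has a sharp threshold at relative knowledge ratio $2/R$ (Theorem 4.3).
3. For chains with unannounced questions, the optimal accuracy is a maximum of power laws in model size, with explicit coefficients. This holds up to a polynomial rescaling of the size and a small guessing term (Theorem 4.5).

## 2 Related Works

**Compositional reasoning.** Press et al. (2023), Balesni et al. (2024) and Karmim et al. (2026) measure how language models combine separately learned facts. Prystawski et al. (2023) relate the benefit of step-by-step reasoning to local structure in the training data. Chang et al. (2025) determine the sample complexity of two-hop generalization by pattern matching. The obstruction we identify arises during training, and no amount of Chain-of-Thought (CoT) removes it.

**Knowledge capacity.** Allen-Zhu and Li (2024) measure how many bits a model stores per parameter. Ravfogel et al. (2026) study the capacity needed to represent factual recall. Gu et al. (2025) explain phase transitions under data mixing by the optimal allocation of a bounded capacity. These works concern what fits in the final model. In Theorems 4.1 and 4.3 all the tested knowledge fits, and the difficulty is finding it while reading.

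**Memory-bounded learning and streaming.** Our learner model is that of Raz (2016). The closest earlier work is Chiplunkar et al. (2022). Building on Peng and Sohler (2018), they grow components from sampled "seed" edges in a random-order stream. They prove this optimal, up to a constant factor in the exponent, for computing the parity of a cycle whose edges each appear once. The program in Section 5.1 and the term *seed* come from this line of work.

Assadi and Sundaresan (2023) prove exponential space bounds for random-order and i.i.d. graph streams. Nisan and Wigderson (1993) show that speaking order matters in pointer chasing. Lovett and Zhang (2023) and Braverman et al. (2024) study one repeated item hidden in noise, and Garg et al. (2026) study the detection of planted structures. We treat arbitrary overlapping and repeated fragments. To our knowledge, earlier results neither give the optimal accuracy in this setting nor locate its threshold.

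**Proof techniques.** Paths that respect arrival times were studied by Kempe et al. (2002). Lemma 5.2 uses the density-restoring partition of Göös et al. (2017), which is related to presampling (Unruh, 2007; Coretti et al., 2018). Multiplying bounds across segments of a stream is in the spirit of Assadi and N (2021).

## 3 Fragmented at Training, Read Online

### 3.1 Causal Structure

Let $V=\{1,\dots,N\}$ be the set of knowledge points, with root $1$. Let $\mathcal F$ be any family of nonempty subsets of $V$, called *fragments*. For example, $\mathcal F$ may consist of the short paths of a causal graph.

There are $n$ *records*. Record $c$ assigns a value $x_{c,v}$ to each vertex $v$. All values are independent and uniform in $\{\pm1\}^w$, where $w\ge2$, and we write $Q=2^w$. The operation on an edge $(u,v)$ is thus the table $x_{c,u}\mapsto x_{c,v}$. The original FTCT task uses additions, which a single demonstration would reveal.

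### 3.2 Data Generation

A *sentence* consists of a fragment $e$ and one value for each vertex of $e$. Training occupies the time interval $[0,1)$, which is divided into $G$ equal *stages*. A fully shuffled corpus has $G=1$, and larger $G$ allows a curriculum.

**Step 1. Fragments.** Each record $c$ has a list of pairs (fragment, stage), with repetitions allowed. The lists do not depend on the values. A pair with fragment $e$ produces the sentence $(e,(x_{c,v})_{v\in e})$ at an independent uniform time in its stage. The sentence does not show the index $c$.

**Step 2. Noise.** For each $e\in\mathcal F$ there are $D\ge1$ noise sentences with fragment $e$. Their values are fresh and uniform, and their times are independent and uniform in $[0,1)$. Unlike the noise in the original task, they cannot be recognized by their vertex names.

**The chain design.** Our main example has $G=1$, integers $2\le M<N$, and a real number $R\ge1$. Its fragments are the *windows*
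$$\{a,\dots,a+M-1\}\cap V,\qquad 2-M\le a\le N .$$
Each record has an independent $\mathrm{Poisson}(R/M)$ number of sentences for each window. Every vertex lies in $M$ windows, so every value is mentioned $R$ times on average. We measure the relative knowledge ratio in edges:
$$\lambda=\frac{M-1}{N-1}.$$

### 3.3 Training and Testing

**Training.** An *online learner of size $S$* has a state in $\{0,1\}^S$ and reads the sentences in time order. Its next state is an arbitrary measurable function of the current state, the sentence, its time, and freely available random coins. For a Transformer, the state includes the weights, the optimizer variables, and any buffers used for batching or replay.

The questions are *announced* if the learner has free access to the root values $(x_{c,1})_{c\le n}$. Otherwise they are *unannounced*.

**Testing.** Fix a nonempty target $U\subseteq V\setminus\{1\}$ and choose a record $c$ uniformly. The prompt contains the question $x_{c,1}$. It may also contain the causal structure and complete demonstrations from any other records. From the final state and the prompt, with unlimited computation, the model must output $(x_{c,v})_{v\in U}$.

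The choice $U=V\setminus\{1\}$ gives *whole chain accuracy*, and $U=\{N\}$ gives *final value accuracy*. We write $\mathrm{Acc}^*(S)$ for the supremum of the success probability over learners of size $S$.

## 4 Main Findings

### 4.1 Reading Order Determines the Optimal Accuracy

Consider sentences of the tested record with increasing times and fragments $e_1,\dots,e_m$. If $1\in e_1$ and consecutive fragments intersect, we say that the vertices of $e_m$ are *reached in order*. Let $\theta$ be the probability that every vertex of $U$ is reached in order.

**Theorem 4.1.** *Suppose the questions are announced, each record has at most $r$ sentences, and $S\ge nN(w+1)$. Put*
$$\eta=\sqrt{\frac{8Gr^3(S+1)\ln(eD)}{D}}. \tag{1}$$
*Then, for every fragment family and every choice of lists,*
$$\theta-\frac{N(n+|\mathcal F|D)}{Q}\;\le\;\mathrm{Acc}^*(S)\;\le\;\theta+7\eta+\frac8Q .$$

When values are long enough that $Q\gg N(n+|\mathcal F|D)$, the optimal accuracy is therefore $\theta+o(1)$ throughout the range
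$$nN(w+1)\le S\ll \frac{D}{Gr^3\ln(eD)}.$$
The lower end is the space needed to write down the knowledge. The upper end is nearly linear in the amount of noise. Within this range, enlarging the model has almost no effect.

**Corollary 4.2 (two sources).** *Let $N=3$, $U=\{3\}$ and $G=2$, with announced questions. Give each record $R$ sentences with fragment $\{1,2\}$ in one stage, and $R$ sentences with fragment $\{2,3\}$ in the other.*

- *If $\{1,2\}$ comes first, a learner of size $3n(w+1)$ has accuracy at least $1-3(n+2D)/Q$.*
- *If $\{2,3\}$ comes first, every learner of size $S\ge 3n(w+1)$ has accuracy $O\big(\sqrt{R^3S\ln(eD)/D}+1/Q\big)$.*

This is Theorem 4.1 with $\theta=1$ and $\theta=0$. The two corpora contain the same sentences, so they have the same training loss and the same minimizers.

### 4.2 The Relative Knowledge Ratio Has a Sharp Threshold

Let $W(t)$ be the sum of a $\mathrm{Poisson}(t)$ number of independent variables, each uniform on $\{0,\dots,M-1\}$.

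**Theorem 4.3.** *Consider the chain design with announced questions and $S\ge nN(w+1)$. Define $\eta$ by (1), with $G=1$ and $r=\lceil 2RN+\ln Q\rceil$. For both whole chain and final value accuracy, $\theta=\Pr[W(R)\ge N-1]$ and*
$$\big|\mathrm{Acc}^*(S)-\theta\big|\le 7\eta+\frac{3N^2(n+D)}{Q}. \tag{2}$$
*Moreover, for $0<\varepsilon<1$,*
$$\lambda R\le 2(1-\varepsilon)\ \Longrightarrow\ \theta\le e^{-\varepsilon^2/(2\lambda)},\qquad
\lambda R\ge 2(1+\varepsilon)\ \Longrightarrow\ \theta\ge 1-e^{-\varepsilon^2/(4\lambda)} .$$

If $\lambda\to0$ and the right side of (2) vanishes, the optimal accuracy jumps from 0 to 1 at $\lambda=2/R$. Polynomial parameters suffice. One example is $M=\lceil\sqrt N\rceil$, $R\le N$, $n=N$, $S=N^4$, $D=N^{12}$ and $w=\lceil20\log_2N\rceil$.

Failure below the threshold does not come from missing data. Every edge of the tested chain appears in the corpus with probability at least $1-Ne^{-R/2}$. For $\ln N\ll R\le 2(1-\varepsilon)/\lambda$, the corpus determines the answer and the model has room for it, yet no online training procedure finds it.

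Ordinary knowledge that is not tested can take the place of noise.

**Corollary 4.4 (no noise).** *In Theorem 4.3, replace the noise by $n'$ further records, generated like the others but never announced, tested or demonstrated. Suppose $D:=\lfloor n'Re^{-2R}/(2M)\rfloor\ge1$, and use this $D$ in (1). Then*
$$\big|\mathrm{Acc}^*(S)-\theta\big|\le 7\eta+\frac{3N^2(n+n')}{Q}+2Ne^{-D/4}.$$

### 4.3 Accuracy Follows Power Laws When Questions Are Unannounced

Without announced questions, the learner has nowhere to start and must retain some sentences by chance. Define
$$P_s=\Pr\big[W(2sR)\ge N-1-sM\big],\qquad \Phi(\mu)=\sup_{s\in\{1,2,\dots\}}\mu^sP_s .$$

**Theorem 4.5.** *Consider whole chain accuracy in the chain design with unannounced questions. Suppose $n\le D$, $4N^2(w+1)\le S\le D$ and $Q\ge4N^2D$. There is an absolute constant $C$ such that, with $\Lambda=(NRw)^C$,*
$$\frac14\,\Phi\Big(\frac{S}{\Lambda D}\Big)\;\le\;\mathrm{Acc}^*(S)\;\le\;5\,\Phi\Big(\frac{\Lambda S}{D}\Big)+\frac9Q .$$

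The two bounds determine exact exponents. Take $M=2$ and $w=N^2$. Let $N\to\infty$ under the hypotheses of the theorem, with $\lambda R\to\gamma>0$ and $\lambda\ln(D/S)\to\beta>0$. Now $W(2sR)$ is $\mathrm{Poisson}(sR)$, and the Poisson tail asymptotics give
$$-\lambda\ln\mathrm{Acc}^*(S)\ \longrightarrow\ \min_{s\ge1}\{s\beta+I(s\gamma)\},\qquad
I(u)=\begin{cases}u-1-\ln u,&u<1,\\0,&u\ge1.\end{cases}$$
On this scale, accuracy is proportional to model size exactly when $\gamma\ge1$. For fixed $\gamma$ and sufficiently small $\beta$, it scales as $(S/D)^{\lceil1/\gamma\rceil}$. The critical value is now $\lambda R=1$ because a learner that starts in the middle of a chain can extend it in both directions.

## 5 One Underlying Program Bounds Every Online Learner

### 5.1 Underlying Program

Fix the tested record, and let its sentence $j$ have fragment $e_j$ and time $\tau_j$. Let $A_0=\{1\}$ if questions are announced, and $A_0=\varnothing$ otherwise. For a set $Z$ of these sentences, write $e(Z)=\bigcup_{j\in Z}e_j$. The program has two parts.

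- **Seeding:** Start with the known set $A_0\cup e(Z)$. The sentences of $Z$ are the *seeds*.
- **Linking:** Read the record's other sentences in time order. Whenever $e_j$ meets the known set, add $e_j$ to it.

Let $\mathrm{Reach}(Z)$ be the final known set. It does not depend on the times of the seeds. With announced questions, $\theta=\Pr[U\subseteq\mathrm{Reach}(\varnothing)]$.

### 5.2 An Attention Layer Trained by SGD Runs the Program

We use a memory layer with tied keys and values, in the style of Sukhbaatar et al. (2015). It has one row $(u_{c,v})_{v\in V}$ of vectors in $\mathbb R^w$ for each announced question. Initially $u_{c,1}=x_{c,1}$, and all other vectors are zero.

On a sentence $(e,y)$, row $c$ receives the score $\max_{v\in e}\langle u_{c,v},y_v\rangle$. An extra sink has the fixed score $w-1$ and outputs zeros. Hard attention selects the highest score, breaking ties arbitrarily. If row $c$ is selected, the output is $o_v=u_{c,v}$ for $v\in e$.

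We run SGD with step size one on $\frac12\sum_{v\in e}\|o_v-y_v\|^2$, holding the selection fixed when differentiating. At test time the question selects a row, and the layer outputs that row.

**Lemma 5.1.** *This learner has size $nN(w+1)$ and accuracy at least $\theta-N(n+|\mathcal F|D)/Q$.*

### 5.3 No Learner Does Much Better

The next lemma concerns items hidden among look-alikes. It splits the law of any short summary into pieces, each of which depends on only a subset of the hidden items. Dependence on each additional item costs a small factor in mass. We write $\|\cdot\|$ for the total mass of a measure.

**Lemma 5.2.** *Let $T_j$, for $j$ in a finite set $F$, be disjoint sets of sizes $n_j\ge1$. Let $X=(X_t)$ have independent coordinates, with $X_t$ uniform on a finite set $\Sigma_j$ for $t\in T_j$. Let $g(X)$ take at most $2^S$ values. Choose $t_j\in T_j$ uniformly, independently of one another and of $X$. Let $P^y$ be the law of $g(X)$ given $X_{t_j}=y_j$ for all $j$.*

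*For $0<\delta\le1$, put $K=2(S+1)/\delta$. There are nonnegative measures $L_Z^y$, for $Z\subseteq F$, such that $L_Z^y$ depends only on $(y_j)_{j\in Z}$ and*
$$P^y\le(1+\delta)^{|F|}\sum_{Z\subseteq F}L_Z^y,\qquad
\mathbb E_{y\ \mathrm{uniform}}\|L_Z^y\|\le\prod_{j\in Z}\min\Big\{1,\frac K{n_j}\Big\}.$$

The sentences of one record share values, so the lemma does not apply to the whole corpus. We cut time into intervals within which these sentences are disjoint, and apply it to one interval at a time. Each resulting term depends only on values that the program has reached. Within that term, a sentence made of other values is again a uniform item, even if those values have appeared before.

**Theorem 5.3.** *Suppose the tested record has a fixed list of at most $r$ sentences. For $0<\eta\le1$, put*
$$p=\frac{8Gr^2(S+1)\ln(eD)}{\eta D}.$$
*Every online learner of size $S$ succeeds on this record with probability at most*
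$$e^{\eta}\sum_{Z}p^{|Z|}\Big(\Pr[U\subseteq\mathrm{Reach}(Z)]+\frac1Q\Big),$$
*where $Z$ ranges over all sets of sentences of the record.*

All upper bounds in Section 4 follow from this theorem. The proofs are in the appendices.

## 6 Conclusion

For random facts hidden in a much larger corpus, we have identified which separated knowledge an online learner can connect. Apart from a few sentences retained by chance, it can use a fragment only if the fragment touches something already known when it is read. This rule gives a sharp threshold in the relative knowledge ratio, an exact effect of curriculum, and a scaling law in model size.

The results need finite memory, unpredictable values, and distractors that resemble genuine facts. They do not explain the threshold $0.3$ observed by Yin and Wang, whose experiments lie outside this regime. We do not show that standard Transformer training attains the optimum. The factors $r^3$ and $\Lambda$ are not optimized, and their best values remain open.

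## Appendix A. Proof of Lemma 5.1

An SGD step on a selected row replaces $u_{c,v}$ by $y_v$ for every $v\in e$. A step on the sink changes nothing. Each stored vector is therefore zero or lies in $\{\pm1\}^w$, and takes at most $w+1$ bits. Its inner product with $y_v$ is $w$ if the two agree, and at most $w-2$ otherwise. So a row beats the sink exactly when it agrees with the sentence at some vertex.

Say that a *collision* occurs if another record or a noise sentence has the tested record's value at the same vertex. Its probability is at most $N(n+|\mathcal F|D)/Q$.

Suppose there is no collision. By induction over time, the tested row holds only values of the tested record, and no other row agrees with that record at any vertex. Hence the tested row is selected exactly by those sentences of its record that meet its filled positions. At the end it holds the correct values on $\mathrm{Reach}(\varnothing)$, and the question selects it. ∎

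## Appendix B. Proof of Lemma 5.2

**The partition.** We partition each fibre of $g$ as follows. Let $E$ be the portion of the fibre not yet removed. Choose an inclusion-maximal coordinate set $I$ for which some assignment $a$ satisfies
$$\Pr[X_I=a\mid E]\ge(1+\delta)^{|I|}\Pr[X_I=a]. \tag{3}$$
The empty set qualifies, so such a set exists. Remove the part $C=E\cap\{X_I=a\}$, set $I(C)=I$, and repeat until the fibre is exhausted.

On $C$, both $g$ and $X_{I(C)}$ are constant. By maximality, for every $J$ disjoint from $I(C)$ and every assignment $b$,
$$\Pr[X_J=b\mid C]\le(1+\delta)^{|J|}\Pr[X_J=b]. \tag{4}$$

**The size of $I$.** Now let $I=I(C)$, where $C$ is the part containing $X$. Inequality (3) gives $(1+\delta)^{|I|}\le1/\Pr[E]$, where $E$ is the remainder from which $C$ was removed.

Let $h\ge0$. In each fibre, the parts removed while $\Pr[E]<2^{-S}e^{-h}$ have total probability below $2^{-S}e^{-h}$. Summing over the fibres,
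$$\Pr\big[|I|\ln(1+\delta)>S\ln2+h\big]\le e^{-h}.$$
For an integer $z\ge1$, a standard exponential variable has $L^z$ norm $(z!)^{1/z}\le z$. Since $\ln(1+\delta)\ge\delta/2$, we obtain
$$(\mathbb E|I|^z)^{1/z}\le 2(S+z)/\delta\le zK .$$

Let $\mathbf Z=\{j:t_j\in I\}$. For a set $Z'\subseteq F$ of size $z\ge1$, independence of the $t_j$ and the AM–GM inequality give
$$\Pr[Z'\subseteq\mathbf Z]=\mathbb E\prod_{j\in Z'}\frac{|I\cap T_j|}{n_j}
\le\frac{\mathbb E(|I|/z)^z}{\prod_{j\in Z'}n_j}\le\prod_{j\in Z'}\frac K{n_j}. \tag{5}$$

**The measures.** Put $u_Z=\prod_{j\in Z}|\Sigma_j|^{-1}$, and define
$$L_Z^y(\sigma)=\frac1{u_Z}\Pr\big[g(X)=\sigma,\ \mathbf Z=Z,\ X_{t_j}=y_j\text{ for all }j\in Z\big].$$
Then $\mathbb E_y\|L_Z^y\|=\Pr[\mathbf Z=Z]$. Applying (5) to $Z'=\{j\in Z:n_j>K\}$ proves the mass bound, which is trivial if $Z'$ is empty.

Finally, fix a part $C$ and positions $(t_j)$, and let $Z$ be the resulting value of $\mathbf Z$. The coordinates $X_{t_j}$ with $j\in Z$ are constant on $C$. Thus (4) gives
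$$\Pr[X_{t_j}=y_j\ \forall j\in F\mid C]\le(1+\delta)^{|F|}\,u_{F\setminus Z}\,\Pr[X_{t_j}=y_j\ \forall j\in Z\mid C].$$
Multiply by $\Pr[C]$, sum over the parts with $g=\sigma$, average over the positions, and divide by $u_F$. This gives the bound on $P^y(\sigma)$. ∎

## Appendix C. Proof of Theorem 5.3

Call the sentences of the tested record *signals*, and write $x=(x_v)$ for its values. Condition on all randomness other than $x$, the signal times and the noise. In particular, the learner's coins and the other records are now fixed. The output is then a function of the final state and $x_1$.

**Step 1. Cutting time into cells.** Start with the $G$ stages. Halve any interval that contains two signals with intersecting fragments, and repeat. The signal times are almost surely distinct, so this terminates. Call the resulting intervals *cells*. Signals in one cell have pairwise disjoint fragments.

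Moving signals within their cells changes none of the halving decisions. Therefore, given the cells and the assignment of signals to cells, the signal times are independent and uniform in their cells.

The *pool* of signal $j$ consists of $j$ and the noise sentences with fragment $e_j$ in its cell. Let $n_j$ be its size. Different pools are disjoint. Let $\mathcal H$ consist of:

- the cells and the assignment of signals to cells;
- the unlabelled set of times in each pool;
- the times of all noise sentences outside the pools.

The times within a pool are exchangeable. So, given $\mathcal H$, each signal occupies a uniform position in its pool, independently of the others. Given $\mathcal H$ and $x$, the states at the cell boundaries form a Markov chain. Write $\mathsf P_b^x$ for its transition matrix across cell $b$.

**Step 2. Expanding one cell.** Fix $\mathcal H$, and put $\delta=\eta/r$ and $K=2(S+1)/\delta$. We expand the product $\mathsf P_1^x\mathsf P_2^x\cdots$ from left to right. Each term carries a set of vertices, initially $A_0$.

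Suppose a term carries $A_{b-1}\supseteq A_0$ when it reaches cell $b$. Let $H_b$ be the signals in this cell whose fragments meet $A_{b-1}$, and let $F_b$ be the other signals in the cell. Put $A_b'=A_{b-1}\cup e(H_b)$. The fragments of $F_b$ are disjoint from one another and from $A_b'$.

Fix the entering state and $x_{A_b'}$. Also fix the positions of the signals in $H_b$, and the values of the noise outside the pools of $F_b$. The exit state is now an $S$-bit function of the contents of the pools of $F_b$. Apply Lemma 5.2 with $y_j=x_{e_j}$, and average over the positions and noise values just fixed. This gives the entrywise inequality
$$\mathsf P_b^x\le(1+\delta)^{|F_b|}\sum_{Z_b\subseteq F_b}\mathsf L_{b,Z_b}^x .$$
The term indexed by $Z_b$ carries the set $A_b=A_b'\cup e(Z_b)$. Its nonnegative matrix $\mathsf L_{b,Z_b}^x$ has two properties.

- (a) It depends on $x$ only through $x_{A_b}$.
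- (b) For every fixed $x_{A_b'}$, each row sum has mean at most $\prod_{j\in Z_b}\min\{1,K/n_j\}$ over uniform $x_{e(Z_b)}$.

**Step 3. Multiplying the cells.** The union $Z=\bigcup_bZ_b$ determines every choice in the expansion. Call a set $Z$ that arises in this way *admissible*. Its fragments are pairwise disjoint. Let $A_Z$ be the last set carried by its term.

Since $\sum_b|F_b|\le r$, the law of the final state given $\mathcal H$ and $x$ is at most
$$e^\eta\sum_{Z\ \mathrm{admissible}}\nu_Z^x ,$$
where $\nu_Z^x$ is the point mass at the initial state multiplied by the matrices $\mathsf L_{b,Z_b}^x$. The initial state depends only on $x_{A_0}$. By (a), $\nu_Z^x$ depends only on $x_{A_Z}$.

No factor before cell $b$ depends on $x_{e(Z_b)}$, because $e(Z_b)$ is disjoint from $A_{b-1}$. We may therefore apply (b) from the last cell back to the first:
$$\mathbb E_x\|\nu_Z^x\|\le\prod_{j\in Z}\min\{1,K/n_j\}.$$

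The contribution of $\nu_Z^x$ to the success probability is at most this mean mass. Suppose some $v\in U$ lies outside $A_Z$. Neither $\nu_Z^x$ nor the output rule depends on $x_v$. Averaging over $x_v$ then reduces the bound by the factor $1/Q$.

We also have $A_Z\subseteq\mathrm{Reach}(Z)$. Indeed, the program knows $A_0\cup e(Z)$ from the start. By induction on $b$, it knows $A_{b-1}$ when cell $b$ begins, so it adds every fragment of $H_b$.

Averaging over $\mathcal H$, the success probability is at most
$$e^\eta\sum_Z\mathbb E\Big[\Big(\mathbf 1\{U\subseteq\mathrm{Reach}(Z)\}+\frac1Q\Big)\prod_{j\in Z}\min\{1,K/n_j\}\Big], \tag{6}$$
where the sum runs over the sets $Z$ with pairwise disjoint fragments.

**Step 4. Averaging the pool sizes.** Fix such a $Z$ and condition on all signal times. Let $\ell_j$ be the length of the cell of $j$. For $j\in Z$, the variables $n_j-1\sim\mathrm{Bin}(D,\ell_j)$ are independent, because their fragments differ. Put $\kappa=K/D$. Since $\mathbb E[1/n_j]\le1/(D\ell_j)$,
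$$\mathbb E\min\{1,K/n_j\}\le\min\{1,\kappa/\ell_j\}.$$

If the cell of $j$ is a whole stage, then $\ell_j=1/G$. Otherwise its parent interval contains two signals with intersecting fragments. At least one of them, say $i$, lies outside $Z$, and $|\tau_i-\tau_j|\le2\ell_j$. In both cases,
$$\min\{1,\kappa/\ell_j\}\le G\kappa+\sum_{i\notin Z}\min\Big\{1,\frac{2\kappa}{|\tau_i-\tau_j|}\Big\}. \tag{7}$$

Now fix only the times of the signals outside $Z$. This fixes $\mathrm{Reach}(Z)$. The right sides of (7) are independent over $j\in Z$, and each $\tau_j$ has density at most $G$. Because $\kappa\ge1/D$,
$$\int_{-1}^{1}\min\{1,2\kappa/|t|\}\,dt\le4\kappa\ln(eD).$$
Each right side of (7) therefore has mean at most
$$G\kappa+4(r-1)G\kappa\ln(eD)\le4Gr\kappa\ln(eD)=p .$$
Substituting in (6) proves the theorem. ∎

## Appendix D. Proofs for Announced Questions

### D.1 Proof of Theorem 4.1

The lower bound is Lemma 5.1. The upper bound is trivial if $\eta>1$. Otherwise apply Theorem 5.3 with this $\eta$, for which $rp=\eta$. Separate the term $Z=\varnothing$ and average over the tested record. Using $(1+p)^r\le e^\eta$,
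$$\mathrm{Acc}^*(S)\le e^\eta\Big(\theta+e^\eta-1+\frac{e^\eta}Q\Big)\le\theta+(e^{2\eta}-1)+\frac{e^2}{Q}\le\theta+7\eta+\frac8Q. \qquad ∎$$

### D.2 Proof of Theorem 4.3

The number of signals is Poisson with mean $m=R(N+M-1)/M\le RN$. It exceeds $r$ with probability at most $e^{(e-1)m-r}\le1/Q$. The upper bound in D.1 restricts only the list of the tested record, and Lemma 5.1 holds for all lists. Conditioning on the lists and using $|\mathcal F|\le2N$ gives
$$\theta-N(n+2ND)/Q\le\mathrm{Acc}^*(S)\le\theta+7\eta+9/Q,$$
which implies (2).

The known set of the program is always an interval $\{1,\dots,f\}$. Only a window containing $f$ can extend it. There are $M$ such windows, each arriving at rate $R/M$. They advance $f$ by $0,\dots,M-1$ respectively, up to truncation at $N$. So the final $f$ is distributed as $\min\{N,1+W(R)\}$, which gives the formula for $\theta$.

The jumps of $W(R)/(M-1)$ lie in $[0,1]$ and have mean $1/2$. By convexity, for all real $t$,
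$$\mathbb E\,e^{tW(R)/(M-1)}\le\exp\big(\tfrac R2(e^t-1)\big).$$
Put $u=\lambda R/2$ and $t=-\ln u$. Markov's inequality bounds $\theta$ when $u<1$, and $1-\theta$ when $u>1$, by $\exp(-(u-1-\ln u)/\lambda)$. Finally, $u-1-\ln u$ is at least $\varepsilon^2/2$ for $u\le1-\varepsilon$, and at least $\varepsilon^2/4$ for $u\ge1+\varepsilon$. ∎

### D.3 Proof of Corollary 4.4

Call a sentence of an added record *lone* if its window meets the window of no other sentence of that record. Each window meets at most $2M-1$ windows, including itself. So each added record has a lone sentence with a given window with probability at least $(R/M)e^{-2R}$, independently across records.

The expected number of lone sentences per window is thus at least $2D$. By a Chernoff bound and a union bound, every window has at least $D$ of them, except with probability $2Ne^{-D/4}$.

Condition on lists with this property, and select $D$ lone sentences for each window. Their values and times are uniform, mutually independent, and independent of all other sentences and of the prompt. They can therefore serve as the noise in Appendix C, which conditions on every other sentence. This proves the upper bound. For the lower bound, the collision probability in Appendix A is now at most $N(n+n')/Q$. ∎

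## Appendix E. Proof of Theorem 4.5

The windows and times of the signals form a Poisson process $\xi$ of total intensity $m\le RN$. We use two standard facts (Last and Penrose, 2017, Chapters 4 and 20).

- **Mecke formula.** For measurable $f\ge0$,
$$\mathbb E\sum_{Z\subseteq\xi,\ |Z|=s}f(Z,\xi\setminus Z)=\frac{m^s}{s!}\,\mathbb E f(\{z_1,\dots,z_s\},\xi),$$
where the $z_i$ are drawn from the normalized intensity, independently of one another and of $\xi$.
- **Harris inequality.** If finitely many events are each preserved by adding points to $\xi$, the probability of their intersection is at least the product of their probabilities.

### E.1 Upper Bound

Run the program on $\xi$ from any $s$ fixed seed windows. We claim that it covers $U$ with probability at most $P_s$.

The known set is a union of at most $s$ maximal intervals, each containing a seed window. Each such interval either contains an end of the chain or has at least $M$ vertices. Hence no window adds vertices on both sides of an interval, and the vertices that a window adds are consecutive.

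A window that adds at least $d\ge1$ vertices must therefore contain an endpoint of an interval and the $d$ vertices beyond it. There are at most $2s(M-d)$ such windows for $d<M$, and none for $d\ge M$. So, whatever the past, gains of at least $d$ occur at rate at most $2sR(M-d)/M$. This is the rate of jumps of size at least $d$ in the process $t\mapsto W(2sRt)$.

Coupling the jumps by their quantiles shows that the total gain is stochastically at most $W(2sR)$. The seeds cover at most $sM$ vertices and $|U|=N-1$, which proves the claim.

Apply Theorem 5.3 with $\eta=1$ and $r=\lceil2RN+\ln Q\rceil$. As in D.2, there are more than $r$ signals with probability at most $1/Q$. Put $\mu=rp$. Since $D\le Q$, we have $\mu\le\Lambda S/D$ for a large enough absolute $C$.

If $\mu>1$, the stated bound is trivial, because $P_s=1$ for large $s$. Otherwise use $\mathrm{Reach}(\varnothing)=\varnothing$, the inequality $pm\le\mu$, and the Mecke formula:
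$$\mathrm{Acc}^*(S)\le\frac1Q+\frac{e(1+p)^r}{Q}+e\sum_{s\ge1}\frac{(pm)^s}{s!}P_s\le\frac9Q+e(e-1)\,\Phi(\mu).$$
Since $\Phi$ is nondecreasing and $e(e-1)<5$, the upper bound follows.

### E.2 Lower Bound

**The learner.** Put $B=S/(N(w+1))\ge4N$ and $t_0=B/(12NRD)$. Since $S\le D$, we have $t_0\le1/(2NR)$. The learner keeps $\lfloor B\rfloor$ rows, each with room for one value per vertex.

It copies a sentence into every row that agrees with the sentence at some vertex. If there is no such row and the time is at most $t_0$, it copies the sentence into an empty row, provided one remains. At test time it starts from $x_1$. Having found $x_v$, it looks for a row that holds $x_v$ at $v$ and some value at $v+1$.

The expected number of sentences other than signals is at most $2N(D+nR/M)\le3NRD$. By Markov's inequality, with probability at least $1/2$, at most $B/2$ of them arrive by time $t_0$. A collision, as defined in Appendix A, has probability at most $N(n+MD)/Q\le1/4$.

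So with probability at least $1/4$, the first event holds and there is no collision. This joint event is independent of $\xi$, and we condition on it. The signals open at most $N$ rows, and $N+B/2\le\lfloor B\rfloor$, so the rows never run out. The learner succeeds if each pair $\{v,v+1\}$ is filled in some row of the tested record.

**Choosing the seeds.** We have $S/(\Lambda D)\le1$, and $P_s=1$ once $sM\ge N-1$. It therefore suffices to treat $s\le\lceil(N-1)/M\rceil$. Put
$$L'=\max\{0,N-1-sM\},\qquad L=\max\{0,N-1-s(M-1)\}.$$
The variable $W(2sR)$ is a sum of $2s$ independent copies of $W(R)$. There are at most $N^{2s}$ vectors of $2s$ nonnegative integers with sum $L'$. By a union bound, one such vector $d'$ satisfies
$$\prod_{i=1}^{2s}\Pr[W(R)\ge d_i']\ge N^{-2s}P_s. \tag{8}$$
Since $L'\le L\le L'+s$, we can choose $d_i\in\{d_i',d_i'+1\}$ with sum $L$.

Starting at vertex 1, lay out $s$ segments so that consecutive segments share an endpoint. Segment $i$ consists of $d_{2i-1}$ edges, then a seed window, then $d_{2i}$ edges. If $L=0$, the last window may be truncated at $N$. The seed windows are distinct, and the segments cover every edge of the chain.

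**Growing the seeds.** Each seed window has a signal by time $t_0$ with probability $1-e^{-t_0R/M}\ge t_0R/(2M)$. These events are independent of one another and of the later signals. When one occurs, some row holds that window at time $t_0$.

At time $t_0$, place a marker at each end of each seed window. Whenever a signal contains a right marker, move the marker to the right end of that signal's window. Treat left markers symmetrically. By induction, a row holding the seed holds every vertex between its two markers.

Each marker travels a distance distributed as $W((1-t_0)R)$, stopped at the end of the chain. Adding signals can only increase this distance. We claim that
$$\Pr[W((1-t_0)R)\ge d_i'+1]\ge\frac{\Pr[W(R)\ge d_i']}{8eN}. \tag{9}$$

Indeed, $W((1-t_0)R)$ dominates the independent sum of $W((1-1/N)R)$ and $W(R/(2N))$. The first summand arises from $W(R)$ by keeping each jump with probability $1-1/N$. If $W(R)\ge d_i'$, then some set of at most $N-1$ jumps already reaches $d_i'$, and all of them are kept with probability at least $1/e$. The second summand is positive with probability at least $1-e^{-1/(4N)}\ge1/(8N)$. This proves (9).

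The learner succeeds if every seed window appears by time $t_0$ and every marker reaches the end of its segment. The Harris inequality, (8) and (9) now give
$$\mathrm{Acc}^*(S)\ge\frac14\Big(\frac{t_0R}{2M}\Big)^s(8eN^2)^{-2s}P_s\ge\frac14\Big(\frac S{\Lambda D}\Big)^sP_s .$$
The last step uses $t_0R/(2M)\ge S/(24N^3(w+1)D)$ and a large enough absolute $C$. Maximizing over $s$ completes the proof. ∎
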